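# Maximum-throughput dynamic network flows with a prescribed start-up

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orlin's max-throughput min-cut theorem for infinite-horizon network flows assumes a bounded feasible flow and waives conservation of flow in the first few periods. We remove both restrictions, and allow the first periods to be governed by an arbitrary finite network, the *start-up*. Let the static network have $n$ nodes, $m$ arcs and integral transit times of absolute value at most $\tau\ge1$. If any feasible flow exists, the maximum throughput equals the capacity of a cut lying within the start-up and the first $n\tau$ periods. If a bounded feasible flow exists and the maximum is finite, it is attained by a flow that, after period $n\tau$, is a stationary flow plus periodic flows around at most $m$ simple cycles. This flow is integral when the bounds are. The horizon $n\tau$ is best possible.

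It follows that everywhere-conservative flows can be found in polynomial time when the transit times are polynomially bounded, which settles a question of Orlin. Under the same restriction we decide in polynomial time whether a given stationary flow can be phased in, although phasing in may take exponentially many periods. Finally, among networks with finite bounds and a stationary flow, we characterize those for which eventually stationary flows suffice under every start-up.

*Key words:* Dynamic Network Flows, Infinite Horizon Programming, Max-Flow Min-Cut, Initial Conditions, Periodic Scheduling.

## 1. Introduction

### The model and problem formulation

Consider a finite network whose arcs have lower bounds, upper bounds and transit times, and which is operated in periods $1,2,3,\ldots$. The throughput of a flow is the net amount in transit. Orlin [7, Theorem 4] proved three facts under the hypothesis that a bounded feasible flow exists. Stationary flows, which are the same in every period, suffice to maximize the throughput. The maximum equals the minimum capacity of a cut. Integral bounds give an integral optimum.

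His model does not require conservation of flow in the first few periods, so the system may be put into any initial state. He showed that requiring conservation throughout makes feasibility NP-hard, and he left two questions open [7, Section 3]. How does one phase into an optimal stationary flow? Does the hardness persist for polynomially bounded transit times?

In this paper the first periods are governed by an arbitrary finite network. It may fix the initial state, limit the places where flow can be introduced, or impose bounds that vary for a finite time. Orlin's model and his everywhere-conservative flows are both special cases.

The subject begins with the temporally repeated flows of Ford and Fulkerson [3]. Orlin [8] extended the infinite-horizon theory to convex costs and fixed throughput, again with conservation required only from some period on. Poljak [10] showed that a largest family of walks of given length, no two at the same node at the same time, can be routed along disjoint paths and cycles; the starting nodes are free there. For a finite horizon, Hoppe and Tardos [6] treat prescribed supplies and demands, and Schlöter and Weismantel [11] obtain minimum-cost flows that repeat in the middle of a long horizon. Pegoraro and Fajstrup [9] show that a circular maximum flow keeps its value under periodic unrolling. Duality theorems for general infinite networks [1, 2] give no bound on the location of a minimum cut and no finite description of a flow. We know of no earlier answer to Orlin's two questions.

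### Optimality of cyclic flows and the max-throughput min-cut theorem

Our main result, Theorem 5, shows that whenever the infinite problem is feasible, its optimal value is that of its first $n\tau$ periods. This horizon is sharp and does not depend on the bounds or on the start-up. Stationary flows no longer suffice. When a bounded flow exists, their place is taken by *cyclic* flows, which have a short description and can be reached by period $n\tau$.

We borrow from [3, 7] the construction of cuts from node potentials and the splitting of a cycle into infinite paths. The uncrossing of cuts is standard [4]. The new step is to use the maximum and minimum stationary flows together. We show that, with finite bounds, any start can be steered into the interval between them, and that inside this interval the flow can simply follow a fixed family of cycles.

### Phasing into a stationary flow

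Theorem 5 answers Orlin's first question. An optimal stationary flow can be phased in exactly when some feasible flow has the same throughput, and then it can be phased in by period $n\tau$. Other stationary flows may need exponentially many periods. Section 3 nevertheless gives a test that is polynomial in the size of the networks and in $\tau$. Section 4 determines, for finite bounds, when eventually stationary flows suffice for every start-up. Section 5 applies the results to vehicle scheduling.

## 2. The maximum throughput problem with a start-up

### The static network and problem formulation

A *static network* $G=(N,A,t,l,u)$ has $n$ nodes and $m$ arcs, with loops and parallel arcs allowed. Arc $a$ has an integral, possibly negative, transit time $t_a$ and bounds $l_a\le u_a$, where $l_a$ may be $-\infty$ and $u_a$ may be $+\infty$. Put
$$\tau=\max\{1,\max_a|t_a|\},\qquad h=n\tau .$$
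A *static flow* is a circulation $y$ in $G$ that obeys the bounds. We write $f_y=\sum_a t_ay_a$.

The *expansion* $\overline G$ has a node $i^p$ for each $i\in N$ and each integer $p$, its *period*. For each $a=(i,j)$ it has arcs $a^p=(i^p,j^{p+t_a})$ with the bounds of $a$. A static flow $y$ gives a *stationary* flow on $\overline G$, also written $y$.

The *dynamic network* $G^\infty$ is the subnetwork induced by the periods $p\ge1$. Its nodes in periods $1,\ldots,\tau$ are the *ports*. Every arc of $\overline G$ with an end after period $\tau$ belongs to $G^\infty$. Hence a circulation on $\overline G$, restricted to $G^\infty$, is conserved except at the ports.

A *start-up* $B$ is any finite network with arc bounds that contains the ports and a *source* $s$, and shares only the ports with $G^\infty$. Let $D=B\cup G^\infty$. A flow $x$ in $D$ is *feasible* if it obeys the bounds and is conserved at every node other than $s$. Its *throughput* $f_x$ is the net flow out of $s$.

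The model of [7] is the *free start-up*, in which $s$ is joined to each port by an arc with bounds $\pm\infty$. Everywhere-conservative flows correspond to a start-up with no arcs. Any finite number of irregular periods can be absorbed into $B$ by renumbering the periods.

The nodes of $B$ and of periods at most $h$ are *early*, and the others are *late*. The phrase "after period $h$" means "on every arc with a late end". Let $D_h$ be the finite network obtained from $D$ by merging the late nodes into one sink. An *initial flow* is a flow in $D_h$ that obeys the bounds and is conserved except at $s$ and the sink.

### Preliminaries: Cuts, closed sets, and strands

A *boundary arc* of a node set $S$ has exactly one end in $S$. We write $\partial x(S)$ for the net flow out of $S$, and
$$U(S)=\sum_{e\text{ leaves }S}u_e-\sum_{e\text{ enters }S}l_e$$
for its *upper capacity*. The *lower capacity* is obtained by interchanging $l$ and $u$. A *cut* is a finite set of nodes of $D$ containing $s$. Every feasible flow and every cut satisfy $f_x=\partial x(S)\le U(S)$.

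*Negation* replaces $(x,l,u)$ by $(-x,-u,-l)$. It interchanges maximum and minimum throughput.

A *step* traverses an arc $e$ forward or backward, with transit time $t_e$ or $-t_e$ respectively. Paths and cycles are made of steps. For a flow $x$ within the bounds, a forward step is *residual* if $x_e<u_e$, and a backward step if $x_e>l_e$. The *slack* of $S$ is
$$r_x(S)=\sum_{e\text{ leaves }S}(u_e-x_e)+\sum_{e\text{ enters }S}(x_e-l_e).$$
For finite $S$ we have
$$U(S)=\partial x(S)+r_x(S).\tag{2.1}$$
The set $S$ is *$x$-closed* if no residual step leaves it, that is, if $r_x(S)=0$.

We use three classical facts about finite networks [4, 5].

**(F1)** Given numbers $\beta(v)$ with sum zero, there is a flow within the bounds with net outflows $\beta$ if and only if $\beta(S)\le U(S)$ for every node set $S$. If a flow from source to sink exists, the supremum of the flow values is the minimum upper capacity of a set containing the source but not the sink, and it is attained if finite. In both statements integral data give integral flows.

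**(F2)** Every flow is a nonnegative combination of simple cycles and of paths between nodes at which it is not conserved, each using arcs only in the direction given by the sign of the flow. We call this a *conformal* decomposition. A circulation in $G$ needs at most $m$ cycles, with integral weights if it is integral.

**(F3)** A static flow maximizes (minimizes) $f_y$ if and only if no residual cycle has positive (negative) transit time. If a static flow exists and the bounds are finite and integral, there are integral optima.

Let $C$ be a simple cycle of $G$ with transit time $t(C)>0$. Its copies in $\overline G$ form $t(C)\le h$ disjoint two-way infinite paths (cf. [7, Lemma 2]), which we call its *strands*. We identify a cycle or strand with the unit flow along it. A *cyclic flow* is a stationary flow plus a linear combination of the strands of at most $m$ such cycles. It is periodic, and although its period may be exponentially long, it is specified by the cycles and $O(mh)$ numbers.

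**Lemma 1.** *If $X$ is $x$-closed, then $r_x(S\cap X)\le r_x(S)$ and $r_x(S\cup X)\le r_x(S)$ for every $S$.*

**Proof.** A residual step leaving $S\cap X$ ends in $X$, so it leaves $S$. A residual step leaving $S\cup X$ does not start in $X$, so it also leaves $S$. □

**Lemma 2.** *Let the static flows $y^+$ and $y^-$ maximize and minimize $f_y$. There are integers $\lambda_i,\mu_i\in[\tau,h]$ such that, in $\overline G$, the set $P^+=\{i^p:p\le\lambda_i\}$ is $y^+$-closed and the complement of $P^-=\{i^p:p\le\mu_i\}$ is $y^-$-closed.*

**Proof.** Let $\lambda_j-\tau$ be the largest transit time of a $y^+$-residual path ending at $j$, the empty path included. By (F3) a simple path attains this maximum, so $\tau\le\lambda_j\le n\tau$. A residual step from $i$ to $j$ with transit time $d$ satisfies $\lambda_i+d\le\lambda_j$, so none of its copies leaves $P^+$. Negation gives $P^-$. □

### Max-throughput min-cut and the optimality of cyclic flows

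**Lemma 3.** *Suppose that $G$ has finite bounds and that the static flow $y^+$ maximizes $f_y$. Every initial flow $x$ agrees on $B$ with a feasible flow $x'$ that is cyclic after period $h$. Moreover $f_x\le f_{y^+}$, and if equality holds then $x'=y^+$ after period $h$. If $x$, $y^+$ and the bounds are integral, $x'$ may be taken to be integral.*

**Proof.** Choose a static flow $y^-$ minimizing $f_y$ and a conformal decomposition $y^+-y^-=\sum_C\gamma_C C$ with positive weights. Each step of these cycles is residual for $y^-$, and its reverse is residual for $y^+$. Thus $t(C)\ge0$ by (F3). By adding the terms with $t(C)=0$ to $y^-$, we may assume that every $t(C)$ is positive.

Take $P^\pm$ from Lemma 2 and put $P=P^+\cup P^-$. This set contains all ports and no late node. No step of a strand enters $P^-$, since the step is $y^-$-residual. None enters $P^+$, since its reverse is $y^+$-residual. Therefore each strand contains exactly one boundary arc of $P$, and traverses it outward.

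Form a finite network $E$ from $G^\infty$ by merging the nodes outside $P$ into a sink $\omega$. On each boundary arc of $P$, narrow the bounds to the interval between $y^-$ and $y^+$. For a port $v$, let $\beta(v)$ be the net flow that $x$ delivers to $v$ through arcs of $B$. Put $\beta(\omega)=-f_x$, and $\beta=0$ elsewhere. We claim that $E$ has a flow within its bounds with net outflows $\beta$.

Let $S$ be a node set of $E$ with $\omega\notin S$, and put $T=S\cap P^+$. The flow $y^+$ obeys the bounds of $E$, and $P^+$ is $y^+$-closed there. Since $S$ and $T$ contain the same ports, $\partial y^+(T)=\partial y^+(S)$. Thus (2.1) and Lemma 1 give $U_E(T)\le U_E(S)$.

If a boundary arc of $T$ has been narrowed, it is a boundary arc of $P^+$. On it $y^+$ equals the bound that occurs in the upper capacity, so narrowing has not changed that bound. Hence $U_E(T)$ equals the upper capacity $U(T)$ in $G^\infty$. All nodes of $T$ are early, so, computing in $G^\infty$,
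$$\beta(S)=\beta(T)=\partial x(T)\le U(T)=U_E(T)\le U_E(S).\tag{2.2}$$
After negation, the same argument with $P^-$ shows that $\beta(S)$ is at least the lower capacity of $S$ in $E$. This is the condition of (F1) for the complement of $S$. The claim follows.

Let $\xi$ be the flow obtained in $E$, and let $e$ be a boundary arc of $P$. Give each strand $\sigma$ of $C$ the weight $\gamma_\sigma=\gamma_C$. The strands through $e$ all traverse it in the same direction, and their weights sum to $|y_e^+-y_e^-|$. We can therefore split $|\xi_e-y^-_e|$ among them into amounts $z_\sigma\in[0,\gamma_\sigma]$. Each strand contains exactly one such arc $e$, so this defines every $z_\sigma$ exactly once. The cyclic flow
$$y^-+\sum_\sigma z_\sigma\sigma,\qquad 0\le z_\sigma\le\gamma_\sigma,\tag{2.3}$$
lies between $y^-$ and $y^+$, and it agrees with $\xi$ on the boundary of $P$.

Define $x'$ to be $x$ on $B$, $\xi$ on the arcs of $G^\infty$ with an end in $P$, and (2.3) on the arcs with an end outside $P$. Then $x'$ is feasible and is cyclic after period $h$.

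Write $P=\{i^p:p\le\nu_i\}$. In $\overline G$, a stationary flow $y$ sends across $P$ the net amount
$$\sum_{a=(i,j)}(t_a+\nu_i-\nu_j)y_a=f_y.$$
Hence $f_x=f_{y^-}+\sum z_\sigma$, whereas $f_{y^+}=f_{y^-}+\sum\gamma_\sigma$. So $f_x\le f_{y^+}$, and equality forces (2.3) to be $y^+$. With integral data, each of $y^-,\gamma,\xi,z$ can be chosen integral. □

When some bounds are infinite, $D$ may have feasible flows although $G$ has no static flow [7, Section 2]. We handle this case by adding arcs.

Call a step *wide* if it is forward with $u_a=\infty$ or backward with $l_a=-\infty$. Consider the directed graph of wide steps of $G$. In each strong component that contains a cycle of positive transit time, choose one such simple cycle. On it choose a node $i$, called an *outlet*, from which all partial sums of the transit times are nonnegative; a node where the partial sums are least will do. Repeating the cycle gives, for every $p\ge1$, an infinite path of wide steps that starts at $i^p$ and never goes below period $p$.

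Symmetrically, each strong component with a cycle of negative transit time supplies an *inlet* $j$. For every $p\ge1$ there is an infinite path of wide steps that ends at $j^p$ and never goes below period $p$.

The *completion* $\widetilde G$ is $G$ with a new arc from each outlet to each inlet, having transit time $0$ and bounds $[0,\infty)$. It has the same $n$ and $\tau$ as $G$. Put $\widetilde D=B\cup\widetilde G^\infty$.

**Lemma 4.** *If $D$ has a feasible flow, then $\widetilde G$ has a static flow. Every bounded feasible flow in $\widetilde D$ agrees on $B$ with a feasible flow in $D$ whose values in period $p$ are $O(p)$, and which is integral if the given flow is.*

**Proof.** Suppose that $\widetilde G$ has no static flow. By (F1), some $X\subseteq N$ has $U(X)<0$ in $\widetilde G$. No wide step leaves $X$, and in particular no new arc does. Thus $U(X)$ has the same value in $G$, and either $X$ contains no outlet or $N\setminus X$ contains no inlet.

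The set $X$ is a union of strong components of wide steps. So either $X$ contains no wide cycle of positive transit time, or $N\setminus X$ contains none of negative transit time. Negation, with $N\setminus X$ in place of $X$, turns the second case into the first. We assume the first.

As in Lemma 2, choose integers $\lambda_i\ge\tau$ for $i\in X$ with $\lambda_i+d\le\lambda_j$ for every wide step from $i$ to $j$ in $X$ with transit time $d$. For $k\ge0$ let
$$S_k=\{i^p:i\in X,\ 1\le p\le\lambda_i+k\}.$$
No wide step of $G^\infty$ leaves $S_k$, so its upper capacity in $G^\infty$ is finite. When $k$ increases by one, each boundary arc of $X$ gains one copy on the boundary of $S_k$, and each arc within $X$ keeps the same number of such copies. Hence
$$U(S_k)=U(S_0)+kU(X)\longrightarrow-\infty.$$
But a feasible flow $x$ would satisfy $\partial x(S_0)=\partial x(S_k)\le U(S_k)$ for all $k$. This proves the first statement.

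For the second, remove the flow on each new arc $(i^p,j^p)$. Send the same amount along the infinite path starting at $i^p$ and along the infinite path ending at $j^p$. This preserves conservation, and it preserves the bounds because only wide steps are used. An arc in period $p$ lies on $O(p)$ of these paths. □

**Theorem 5.** *Let $B$ be any start-up for which $D$ has a feasible flow, bounded or not, and let $h=n\tau$.*

(1) (*Finite horizon*) *Every initial flow $x$ agrees on $B$ with a feasible flow $x'$, which therefore has the same throughput. The values of $x'$ in period $p$ may be taken to be $O(p)$.*

(2) (*Sufficiency of cyclic flows*) *If some feasible flow is bounded, then $x'$ may be taken to be cyclic after period $h$. If $y$ is any static flow of maximum (resp. minimum) throughput and $f_x=f_y$, then $x'$ may be taken to equal $y$ after period $h$.*

(3) (*Max-throughput min-cut*) *The supremum (resp. infimum) of the throughputs of feasible flows is attained if finite. It equals the minimum upper (resp. maximum lower) capacity of a cut, and this cut may be taken to consist of early nodes.*

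(4) (*Integrality*) *If all finite bounds are integral, and $x$ and any prescribed $y$ are integral, then $x'$ may be taken to be integral. In particular, with integral bounds a finite optimum in* (3) *is attained by an integral flow, cyclic after period $h$ if some feasible flow is bounded.*

**Proof.** By negation it suffices to treat maxima.

First suppose that $G$ has a static flow $y$, and take $y$ to be the prescribed one if there is one. Choose an integer $M$ larger than all $|x_e|$ and $|y_a|$, and replace the infinite bounds of $G$ by $\pm M$. Then $x$ remains an initial flow, and a prescribed $y$ remains optimal. Lemma 3 supplies the required $x'$.

If some feasible flow is bounded, then $G$ does have a static flow. Indeed, average the flow on the copies of each arc over $k$ consecutive late periods. The averages obey the bounds and violate conservation by $O(1/k)$, so any limit point is a static flow. This proves (2).

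In general $\widetilde G$ has a static flow by Lemma 4, and $x$, extended by zero, is an initial flow for $\widetilde D$. The case just treated gives a bounded feasible flow in $\widetilde D$ that agrees with $x$ on $B$. Lemma 4 converts it into a flow in $D$. This proves (1).

By (1), feasible flows and initial flows have the same set of throughputs. Apply (F1) to $D_h$. It gives a cut of early nodes whose upper capacity is the supremum, and an initial flow attaining the supremum if it is finite. No cut has smaller upper capacity, so (3) follows. Every construction used preserves integrality, which gives (4). □

Under the free start-up every stationary flow is feasible, and Lemma 3 bounds each throughput by that of a static flow. We thus recover the sufficiency of stationary flows in [7].

**Example.** (The horizon is sharp.) Let $n\ge2$ and $\tau\ge1$. Take the network of Table 1, with a start-up consisting of one arc $(s,1^\tau)$ with bounds $[0,2]$.

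Table 1

| arc | lower bound | upper bound | transit time |
|---|---|---|---|
| $(i,i+1)$, $1\le i<n$ | 0 | 2 | $\tau$ |
| $(n,n)$ | 0 | 1 | 1 |

Flow from $s$ must pass through $1^\tau,2^{2\tau},\ldots,n^h$, and only one unit can go further. So the maximum throughput is $1$. Two units can reach $n^h$, so every cut confined to periods before $h$ has upper capacity at least $2$. Also, every optimal flow uses the arc entering $n^h$ from node $n-1$, on which all cyclic flows vanish. Thus $h$ cannot be replaced by $h-1$ in (1), (2) or (3).

### On the computational complexity of the problem

**Corollary 6.** *For rational data one can decide whether $D$ has a feasible flow. If it has, one can find the maximum throughput, a minimum cut and, when the maximum is finite, a finite description of an optimal flow. The number of arithmetic operations is polynomial in $n$, $m$, $\tau$ and the number of nodes and arcs of $B$.*

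**Proof.** The proof of Theorem 5 shows that $D$ has a feasible flow if and only if $\widetilde G$ has a static flow and $D_h$ has an initial flow. The completion is found by shortest path computations. Apart from $B$ and the sink, $D_h$ has at most $n^2\tau$ nodes and $O(mn\tau)$ arcs. A maximum flow in $D_h$ gives the value and the cut.

Lemma 3 then requires two minimum-cost circulations, which can be found in strongly polynomial time [12], a cycle decomposition, and one feasible flow in $E$. The output consists of the flows on $B$ and $E$, the coefficients and cycles in (2.3), and the cycles defining the outlets and inlets. □

Taking $B$ to have no arcs answers Orlin's second question: *with polynomially bounded transit times, the existence of an everywhere-conservative flow can be decided in polynomial time.* Infinite bounds and negative transit times are allowed. By [7, Theorem 5], the dependence on $\tau$ cannot be made polynomial in $\log\tau$ unless P = NP.

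## 3. Phasing into a stationary flow

In this section and the next we assume that $G$ has a static flow. A flow *phases into* the static flow $y$ if it equals $y$ on all but finitely many arcs of $G^\infty$. We then call it *eventually stationary*. If it is feasible, its throughput is $f_y$.

**Example.** (Phasing in can be impossible, or slow.) Let $G$ have one node and a loop $\alpha$ with transit time $2$ and bounds $[0,M]$, where $M$ is a positive integer. Let the start-up force $M$ units into $1^1$. The only feasible flow alternates between $M$ and $0$.

Now add a loop with transit time $1$ and bounds $[0,1]$. Theorem 10 below shows that an eventually stationary flow then exists. However, every feasible flow satisfies
$$x(\alpha^1)\ge M-1,\qquad x(\alpha^2)\le1,\qquad |x(\alpha^{p+2})-x(\alpha^p)|\le1.$$
So $x(\alpha^p)=x(\alpha^{p+1})$ requires $p\ge M-1$, which is exponential in the length of the input.

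### Rigid bounds and the relaxed network

A bound of $G$ is *rigid* if every static flow attains it. By averaging finitely many static flows we obtain one, denoted $y^*$, that attains only the rigid bounds. The *relaxed network* $D^\circ$ is obtained from $D$ by removing all nonrigid bounds from the arcs with both ends late.

**Lemma 7.** *Let $Z$ be a node set of $\overline G$ that is invariant under a shift by $\pi\ge1$ periods and is closed for some static flow. Then $Z$ is closed for every static flow. In particular, the upper bounds of the arcs leaving $Z$ and the lower bounds of the arcs entering $Z$ are rigid.*

**Proof.** Take the quotient of $\overline G$ by this shift. It is a finite network in which every static flow $y$ is a circulation. By (2.1), the slack of the image of $Z$ equals its upper capacity, and so does not depend on $y$. □

**Theorem 8.** *For every start-up and every static flow $y$, the following are equivalent.*

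(1) *Some feasible flow in $D$ phases into $y$.*

(2) *Some feasible flow in $D^\circ$ phases into $y$.*

(3) *Some feasible flow in $D^\circ$ equals $y$ on every arc with an end after period $h+h^2\tau$.*

*The flow in* (1) *may be chosen to agree on $B$ with any given flow as in* (2). *If these conditions hold and $y$ and all finite bounds are integral, there is an integral flow as in* (1).

**Proof.** Clearly (1) and (3) each imply (2). Let $x$ be a flow as in (2). Divide the periods into consecutive *blocks* of $\tau$ periods, the first block consisting of the ports. Each block has $h$ nodes, and each arc joins equal or adjacent blocks.

*Proof of* (3). Call a step *allowed* if no rigid bound forbids moving $y$ in its direction. Restrict $x-y$ to the arcs with both ends late. This flow has finite support and is conserved outside the first late block. By (F2) it decomposes into cycles and into paths with both ends in that block, all made of allowed steps. We may discard the cycles and replace each path by any path of allowed steps through late nodes with the same ends. The result remains feasible in $D^\circ$.

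We bound the length of the detours by an argument familiar from one-counter automata (cf. [13]). Let $R_k$ be the set of ordered pairs of nodes of the first late block that are joined by an allowed path within the first $k$ late blocks. An excursion beyond the first block is a translate of a path of the same kind. Hence $R_{k+1}$ is obtained from $R_k$ by a rule independent of $k$. The sets $R_k$ are nonempty, increase with $k$, and have at most $h^2$ elements, so they are constant from $k=h^2$ on. All paths can therefore be chosen within the first $h^2$ late blocks, which gives (3).

*Proof of* (1). Replace the infinite bounds of $G$ by $\pm M$, where $M$ exceeds the absolute values of all entries of $x$, $y$ and $y^*$. Since $y^*$ remains a static flow, the set of rigid bounds is unchanged. We may thus assume that $G$ has finite bounds, and take $y^\pm$ and $P^\pm$ as in Lemma 2. All slacks and net flows below are computed in $G^\infty$.

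Let $\beta(v)$ be the net outflow of $x-y$ at $v$. It vanishes except at the ports, and its sum is zero. It suffices to find a finitely supported flow $d$ on $G^\infty$ with net outflows $\beta$ and with $l-y\le d\le u-y$. For then $y+d$, together with $x$ on $B$, is the required flow. Suppose that there is no such $d$.

We first construct an eventually periodic set that violates the cut condition. By (F1), for every $k$ the subnetwork induced by the first $k$ blocks has a node set $S_k$ whose $y$-slack in that subnetwork is less than $\beta(S_k)\le\sum_v|\beta(v)|$. The positive terms in a slack take only finitely many values. So the number of arcs contributing to this slack is bounded independently of $k$.

For large $k$ there are therefore $2^h+1$ consecutive blocks that meet no contributing arc. On two of them, say blocks $j<j'$, the set $S_k$ has the same pattern. Let $Z$ be the subset of $\overline G$ that agrees with $S_k$ on blocks $j,\ldots,j'$ and is invariant under the shift by $j'-j$ blocks. Every arc is a translate, under a power of this shift, of an arc within those blocks. Thus $Z$ is $y$-closed. Let $S$ agree with $S_k$ up to block $j$ and with $Z$ from then on. Then
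$$r_y(S)<\beta(S).\tag{3.1}$$

Next we modify $S$ so that it agrees with $Z$ on all late nodes. By Lemma 7, $y^+=y^-=y$ on the boundary of $Z$. Define $w$ to be $y^-$ on arcs with an end in $Z$, and $y^+$ on arcs with an end outside $Z$. Then $w$ obeys the bounds and is conserved except at the ports, and $Z$ is $w$-closed.

The sets
$$X=Z\cup P^+,\qquad Y=Z\setminus P^-$$
are also $w$-closed. Indeed, a residual step leaving $X$ would have both ends outside $Z$, and so would be a $y^+$-residual step leaving $P^+$. A residual step leaving $Y$ would have both ends in $Z$, and so would be a $y^-$-residual step entering $P^-$.

Put $S'=(S\cap X)\cup Y$. By Lemma 1, $r_w(S')\le r_w(S)$. The set $X$ contains all ports and $Y$ contains none, so $S'$ and $S$ contain the same ports. On the late nodes $X$, $Y$ and $S'$ all coincide with $Z$. Thus $S$ and $S'$ differ in finitely many nodes, none of which is a port.

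For $T=S$ and $T=S'$ we have
$$r_y(T)-r_w(T)=\partial(w-y)(T).$$
All three sums have finitely many nonzero terms, because all but finitely many boundary arcs of $T$ are boundary arcs of $Z$. The right side is the same for $S$ and $S'$, since $w-y$ is conserved at the nodes where they differ. With (3.1) this gives
$$r_y(S')\le r_y(S)<\beta(S)=\beta(S').\tag{3.2}$$

Finally, consider a boundary arc of $S'$. If it has an early end, then $x$ obeys its original bounds. Otherwise it is a boundary arc of $Z$, and the bound that occurs in $r_y(S')$ is rigid and so is retained in $D^\circ$. Consequently
$$\beta(S')=\partial(x-y)(S')\le r_y(S'),$$
which contradicts (3.2). This proves (1).

For the last assertion, fix a period after which the flow in (1) equals $y$. What remains is a feasible finite flow problem with integral data, and (F1) applies. □

**Corollary 9.** *For rational data, the following can be done in time polynomial in $\tau$ and the length of the input:*

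(1) *decide whether some feasible flow phases into a given static flow;*

(2) *find the supremum of the throughputs of the eventually stationary feasible flows, fractional flows being allowed.*

**Proof.** The rigid bounds are found by maximizing and minimizing each $y_a$ over the static flows. For fixed $y$, condition (3) of Theorem 8 is a flow problem of polynomial size. The network $D^\circ$ does not depend on $y$, so the same condition is a linear system in $x$ and $y$ jointly. Maximize $f_y$ over this system by linear programming. □

## 4. Networks in which stationary flows suffice

Call an arc *free* if neither of its bounds is rigid. All static flows agree on every arc that is not free. For each connected component $K$ of the undirected graph of free arcs, let $g_K$ be the greatest common divisor of the transit times of its cycles. We put $g_K=0$ if no cycle has nonzero transit time. The closed walks in $K$ through any fixed node have as their transit times exactly the multiples of $g_K$. We call $G$ *aperiodic* if $g_K\le1$ for all $K$.

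**Theorem 10.** *Suppose that $G$ has a static flow.*

(1) *If $G$ is aperiodic, then for every start-up, each feasible flow agrees on $B$ with an eventually stationary feasible flow, possibly fractional.*

(2) *If $G$ has finite bounds and is not aperiodic, then some start-up admits a feasible flow but no eventually stationary one.*

**Proof.** (1) By the proof of Theorem 5, we may assume that the given flow $x$ has the form (2.3) after period $h$. For each cycle $C$, let $\bar z_C$ be the mean of $z_\sigma$ over its strands. Then $y=y^-+\sum_C\bar z_C C$ is a static flow. The arcs of $C$ are free, because $y^+$ and $y^-$ differ on them. Since $t(C)>0$, the component containing $C$ has $g_K=1$.

Fix a node $i$ of $C$ and a large $p$. Each strand $\sigma$ of $C$ passes through exactly one of $i^{p+1},\ldots,i^{p+t(C)}$. Subtract $z_\sigma-\bar z_C$ units from the part of $\sigma$ beyond that node. This creates imbalances at these nodes whose sum is zero. There is a closed walk of free arcs through $i$ with transit time $1$, and its copies join consecutive copies of $i$. Cancel the imbalances along them.

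Do this for every $C$. For large $p$, only free arcs with both ends late are changed. The result is feasible in $D^\circ$ and phases into $y$. Now apply Theorem 8.

(2) Let $g=g_K\ge2$ and fix $i\in K$. Let $Z$ be the set of nodes of $\overline G$ reachable by $y^*$-residual steps from the nodes $i^p$ with $g\mid p$. It is $y^*$-closed and invariant under the shift by $g$, so Lemma 7 applies.

A $y^*$-residual closed walk in $G$ uses only free arcs, since otherwise a small flow around it would move an arc off a rigid bound. Hence $i^p\in Z$ if and only if $g\mid p$. Free arcs are $y^*$-residual in both directions, and $K$ is connected. It follows that each free arc of $K$ has arbitrarily late copies inside $Z$ and arbitrarily late copies outside $Z$.

Take $y^\pm$, $\lambda$, $\mu$ and $P^\pm$ as in Lemma 2. This time let $w$ be $y^+$ on arcs with an end in $Z$, and $y^-$ on arcs with an end outside $Z$. Let the start-up force into each port the net outflow of $w$ at that port in $G^\infty$. Then $w$ gives a feasible flow.

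Suppose that a feasible flow $x$ phases into $y$. Then $x-w$ is conserved at every node of $G^\infty$. By (2.1) and its negation, $x=w$ on the boundary of any finite subset of $G^\infty$ that is $w$-closed or has $w$-closed complement.

Write $P_k^\pm$ for $P^\pm$ shifted $k\ge0$ periods later. The set $Z\cap P_k^+$ is $w$-closed, and so is the complement of $P_k^-\setminus Z$. Both facts follow from Lemma 2 and the closedness of $Z$, as in the proof of Theorem 8.

Let $a=(j,j')$ be a free arc of $K$ with $t_a+\lambda_j-\lambda_{j'}\ne0$. Every sufficiently late copy of $a$ is a boundary arc of some $P_k^+$. Choosing such a copy inside $Z$ shows that $y_a=y_a^+$.

Put $F(y)=\sum t_ay_a$, summed over the free arcs of $K$. The restriction of $y-y^+$ to these arcs is a circulation, so
$$F(y)-F(y^+)=\sum_{a=(j,j')}(t_a+\lambda_j-\lambda_{j'})(y_a-y_a^+)=0.$$
The same argument with $\mu$ and copies outside $Z$ gives $F(y)=F(y^-)$.

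Static flows vary independently on different components, so $y^+$ maximizes $F$ and $y^-$ minimizes it. Hence $F$ is constant on the static flows. But $y^*$ can be perturbed around a cycle of $K$ with nonzero transit time, and this changes $F$, a contradiction. □

## 5. Scheduling vehicles from given initial positions

In the fleet problem of [7, Section 5], the nodes represent the events of a daily timetable and the arcs represent flights and ground connections. Required flights have lower bound $1$, and the throughput is the number of aircraft. Assume that the transit times are nonnegative and that the bounds are integral, with finite nonnegative lower bounds.

A start-up can specify where the present aircraft are and at which bases others may be added. This matters when repositioning flights or parking places are limited, since the best stationary schedule may then be out of reach.

Such a network has no inlet. By Lemma 4, it has a static flow whenever any schedule exists. In that case Theorem 5 shows that the smallest fleet able to operate forever is the smallest fleet able to operate for the first $n\tau$ days. This fleet has an integral schedule that is cyclic after day $n\tau$. If its size equals the stationary minimum, then any prescribed optimal integral stationary schedule can be in force after that day.
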